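# Convergence of Hyperbolic Gaussian Blurring Mean Shift: An Elementary Proof with Corrected Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperbolic Gaussian Blurring Mean Shift (HypeGBMS) clusters data in the Poincaré ball by repeatedly taking Möbius weighted means. Pratihar, Seal, Das and Chattopadhyay state that its iterates converge, almost ascend the kernel density estimate, and end at almost stationary points. We prove convergence for all data, curvatures and bandwidths from two elementary facts: the triangle inequality, and the positivity of the coefficients in Möbius addition. A short expansion then gives approximate ascent and stationarity. The printed error $\mathcal O(\kappa r^3)$ is false in general, so we prove corrected bounds, which recover that rate for balls containing the origin at fixed curvature and bandwidth. Examples show that both terms of our gradient bound are necessary.

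## 1 Introduction

Mean shift clusters data by moving points toward regions of high density. Its blurring version moves the whole dataset at every step. Pratihar et al. [1] carried this version to the Poincaré ball of curvature $-\kappa$, a natural space for hierarchical data. For data $x_1,\dots,x_N$, write $x_i^{(t)}$ for the iterates and put

$$K(x,y)=\exp\Big(-\frac{d^2(x,y)}{2\sigma^2}\Big),\qquad \hat f(x)=\frac1N\sum_{j=1}^N K(x,x_j),$$

where $d$ is hyperbolic distance. The main theorem of [1], "Convergence of HypeGBMS", assumes that all iterates lie in a ball $\mathcal U$ of radius $r<1$. It asserts:

- **(A)** The sequences $x_i^{(t)}$ and $\hat f(x_i^{(t)})$ converge.
- **(B)** The sequence $\hat f(x_i^{(t)})$ is non-decreasing up to errors $\mathcal O(\kappa r^3)$.
- **(C)** The gradient of $\hat f$ at each limit has norm at most $C_p\kappa r^3$, where $C_p$ depends only on the dimension. In particular, it vanishes as $\kappa r^3\to0$.

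**Assertions (B) and (C) are false as printed**, so the theorem cannot be proved verbatim. We prove (A) without its hypothesis, and (B) and (C) with corrected errors.

**Contributions.**

1. We prove (A) by a short invariance argument that needs no approximation of the Möbius mean.
2. We prove corrected forms of (B) and (C) with absolute constants. The ascent error does not accumulate over iterations. We also treat the reading in which $\hat f$ is rebuilt from the current points.
3. We give counterexamples to the printed bounds, which also show that neither term of the new gradient bound can be dropped.

The proofs use no Fréchet means, Hessian comparison, or contraction properties of barycenters, and no result of [1].

## 2 Related Works

In Euclidean space, Cheng [2, Theorem 3] showed that blurring with a positive kernel sends all points to one limit. Chen [3] and Yamasaki and Tanaka [4] treated more general kernels. Carreira-Perpiñán [5] showed that a blurring step acts affinely on a Gaussian population. Our gradient estimate uses an approximate, finite-sample analogue of that observation.

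The arguments of Cheng and Chen rest on nested convex hulls, as do the consensus theorems of Moreau [6] and Lorenz and Lorenz [7]. Our convergence proof adapts this idea and combines it with LaSalle's invariance argument [8]. For Möbius means, we replace convex hulls by balls and cones centered at the origin. The triangle inequality for Möbius addition is standard in Ungar's theory [9].

The argument in [1] instead compares the Möbius mean with the Fréchet mean and views the update as inexact gradient ascent. That comparison fails away from the origin (Example 3). Moreover, a fixed error at each step cannot be summed to give convergence. We know of no other proof for this iteration.

## 3 Preliminaries

### 3.1 Hyperbolic space

The Poincaré ball is $\{x\in\mathbb R^p:\kappa\|x\|^2<1\}$, with tangent norm $\|v\|_{\mathbb H}=\lambda_x\|v\|$, where $\lambda_x=2/(1-\kappa\|x\|^2)$. Put $\rho(x)=d(0,x)$ and $B_R=\{\rho\le R\}$.

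The dilation $x\mapsto\sqrt\kappa\,x$ maps this space to the unit ball, respects the Möbius operations, and multiplies distances by $\sqrt\kappa$. We therefore give formulas for $\kappa=1$. Then $\rho(x)=2\operatorname{artanh}\|x\|$. Bounding $\lambda_x$ gives $d(x,y)\ge2\|x-y\|$ everywhere, and

$$d(x,y)=\big(2+\mathcal O(R^2)\big)\|x-y\|\qquad(x,y\in B_R,\ R\le1).\tag{1}$$

Unless stated otherwise, constants in $\mathcal O(\cdot)$ are absolute, and matrices carry the operator norm.

### 3.2 Gyrovector Spaces

The Möbius operations are

$$a\oplus b=\frac{(1+2\langle a,b\rangle+\|b\|^2)a+(1-\|a\|^2)b}{Q},\qquad Q=1+2\langle a,b\rangle+\|a\|^2\|b\|^2,$$

$$w\otimes x=\tanh\big(w\operatorname{artanh}\|x\|\big)\frac{x}{\|x\|},\qquad w\otimes0=0.$$

We need three properties.

**(G1)** On a diameter parametrized by signed arclength, $s\mapsto\tanh(s/2)e$, these operations are ordinary addition and scalar multiplication. This is the addition formula for $\tanh$.

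**(G2)** We have $\rho(a\oplus b)\le\rho(a)+\rho(b)$. For nonzero $a,b$, equality requires that they lie on the same ray from $0$. Indeed,

$$1-\|a\oplus b\|^2=(1-\|a\|^2)(1-\|b\|^2)/Q.$$

For fixed norms, $\|a\oplus b\|$ is thus strictly increasing in $\langle a,b\rangle$, and (G1) gives its maximum.

**(G3)** The vector $a\oplus b$ is a linear combination of $a$ and $b$ with positive coefficients. Indeed, $1+2\langle a,b\rangle+\|b\|^2\ge(1-\|b\|)^2$ and $Q\ge(1-\|a\|\|b\|)^2$.

We also use the formula for the logarithmic map [10, Lemma 2]:

$$\log_xy=(1-\|x\|^2)\frac{\operatorname{artanh}\|z\|}{\|z\|}\,z,\qquad z=(-x)\oplus y.\tag{2}$$

This vector has Riemannian norm $d(x,y)$ and is minus the gradient of $\frac12d^2(\cdot,y)$ at $x$. Hence

$$\sigma^2\nabla_{\mathbb H}\hat f(x)=\frac1N\sum_jK(x,x_j)\log_xx_j.\tag{3}$$

## 4 The HypeGBMS Iteration

For $Y=(y_1,\dots,y_N)$ and positive weights $w_j$ summing to one, the Möbius weighted mean is

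$$M_w(Y)=(w_1\otimes y_1)\oplus\cdots\oplus(w_N\otimes y_N).$$

Since $\oplus$ is not associative, we fix an arbitrary bracketing. Starting from $X^{(0)}=(x_1,\dots,x_N)$, HypeGBMS sets

$$x_i^{(t+1)}=M_{w_i^{(t)}}(X^{(t)}),\qquad w_{ij}^{(t)}=\frac{K(x_i^{(t)},x_j^{(t)})}{\sum_kK(x_i^{(t)},x_k^{(t)})}.$$

Thus $X^{(t+1)}=T(X^{(t)})$ for a continuous map $T$. As in the theorem of [1], the iteration runs for all $t\ge0$, with no stopping rule.

## 5 Convergence Analysis of HypeGBMS

The following estimate is needed only for the error bounds.

**Proposition 1.** *Let $\kappa=1$ and $R\le1$. Let $x,y,y_1,\dots,y_N\in B_R$, and let $D$ be the Euclidean diameter of $\{y_j\}$. Then*

$$M_w(Y)=\sum_jw_jy_j+\mathcal O(R^2D),\qquad \log_xy=y-x+\mathcal O(R^2\|y-x\|).$$

The proof is an application of the chain rule and is given in the Appendix.

### 5.1 Boundedness of Iterates

**Lemma 1.** *The point $M_w(Y)$ lies in every convex cone with vertex $0$ that contains all the $y_j$. Moreover, $\rho(M_w(Y))\le\max_j\rho(y_j)$, with equality only if all the $y_j$ coincide.*

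*Proof.* The first claim follows from (G3), since $w_j\otimes y_j$ is a positive multiple of $y_j$. By (G1) and (G2),

$$\rho(M_w(Y))\le\sum_jw_j\rho(y_j)\le\max_j\rho(y_j).$$

Suppose equality holds throughout. The weights are positive, so all the $\rho(y_j)$ are equal. If they are zero, we are done. Otherwise, equality in (G2) at every addition puts all the $y_j$ on one ray, so they coincide. ∎

### 5.2 Convergence of HypeGBMS

**Theorem 2.** *Let $\kappa,\sigma>0$, let the data be arbitrary, and put $R=\max_j\rho(x_j)$.*

1. *All the sequences $x_i^{(t)}$ converge to one point $x^*$. In particular, $\hat f(x_i^{(t)})$ converges.*
2. *Suppose the iterates lie in a ball $\mathcal U$ of radius $r$, and put*
$$\theta=\min\{1,\ \kappa R^2+r^4/\sigma^4\}.$$
*There is an absolute constant $C$ such that, for all $i$ and all $s<t$,*
$$\hat f(x_i^{(t)})\ge\hat f(x_i^{(s)})-C\theta\,\frac{r^2}{\sigma^2},\qquad \|\nabla_{\mathbb H}\hat f(x^*)\|_{\mathbb H}\le C\theta\,\frac r{\sigma^2}.$$

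*Proof.* The statement is invariant under the dilation of Section 3.1, with $\sigma,r,R$ multiplied by $\sqrt\kappa$. So take $\kappa=1$.

**Part 1.** By Lemma 1, $\max_j\rho(x_j^{(t)})$ decreases to a limit $R_\infty$. In particular, $X^{(t)}$ stays in the compact set $B_R^N$. If $Y$ is a limit point of this sequence, then so is $T(Y)$, and both have maximal radius $R_\infty$. The equality case of Lemma 1 gives $Y=(y,\dots,y)$ with $\rho(y)=R_\infty$.

It remains to show that $y$ is unique. This is clear if $R_\infty=0$. Otherwise, take an arbitrarily narrow closed circular cone around the ray through $y$. It contains all $N$ points at some time, and hence at all later times by Lemma 1. Every limit point therefore lies on that ray. It also has radius $R_\infty$, so it equals $y$. This proves Part 1.

**Part 2.** Put $\delta=r^2/\sigma^2$ and $\eta=R^2+\delta$. On the closure of $\mathcal U$ we have $1-2\delta\le\hat f\le1$, and (3) gives $\|\nabla_{\mathbb H}\hat f\|_{\mathbb H}\le2r/\sigma^2$. These bounds suffice when $\eta$, and hence $\theta$, is bounded below by an absolute constant. We may therefore assume that $\eta$ is small. Then $\theta=R^2+\delta^2$ and $\eta^2\le2\theta$.

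*Location of the iterates.* Let $m_t$ and $D_t$ be the Euclidean mean and diameter of $X^{(t)}$. We have $D_0\le r$. Whenever $D_t\le r$, (1) gives $w_{ij}^{(t)}=(1+\mathcal O(\delta))/N$, so Proposition 1 gives

$$x_i^{(t+1)}=m_t+\mathcal O(\eta D_t).$$

By induction, $D_{t+1}=\mathcal O(\eta D_t)\le D_t/2$ and $m_{t+1}-m_t=\mathcal O(\eta D_t)$ for every $t$. Summing a geometric series yields

$$x_i^{(t)}=m_s+\mathcal O(\eta D_s)\quad(t>s),\qquad x^*=m_0+\mathcal O(\eta r)=m_1+\mathcal O(\eta^2r).\tag{4}$$

*An affine approximation.* Let $V$ be the closed Euclidean convex hull of all the iterates. It lies in $B_R$ and has Euclidean diameter at most $r$. For $x\in V$, (1) gives

$$K(x,x_j)=1-2\|x-x_j\|^2/\sigma^2+\mathcal O(\theta).$$

Let $\phi(x)=\sum_jK(x,x_j)x_j\big/\sum_jK(x,x_j)$. Since $\sum_j(x_j-m_0)=0$ and $\hat f=1+\mathcal O(\delta)$ on $V$,

$$\phi(x)=A(x)+\mathcal O(\theta r),\qquad A(x):=m_0-\frac2{N\sigma^2}\sum_j\|x-x_j\|^2(x_j-m_0).\tag{5}$$

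The terms in $\|x\|^2$ cancel. Thus $A$ is affine, with linear part $\frac4{N\sigma^2}\sum_j(x_j-m_0)(x_j-m_0)^\top=\mathcal O(\delta)$. By (3) and Proposition 1, we also have on $V$

$$\sigma^2\nabla_{\mathbb H}\hat f(x)=\hat f(x)\big(\phi(x)-x\big)+\mathcal O(R^2r).\tag{6}$$

*Stationarity.* Write $\approx$ for equality up to $\mathcal O(\theta r)$. Then

$$x^*\approx m_1\approx\frac1N\sum_i\phi(x_i)\approx\frac1N\sum_iA(x_i)=A(m_0)\approx A(x^*)\approx\phi(x^*).$$

The five approximations use, in order, (4), Proposition 1, (5), (4) with the bound on the linear part of $A$, and (5). Since $\lambda_{x^*}=\mathcal O(1)$, the gradient bound follows from (6).

*Ascent.* By (5) and (6), $\sigma^2\nabla_{\mathbb H}\hat f(x)=m_0-x+\mathcal O(\eta r)$ on $V$. The Euclidean gradient is $\lambda_x^2=4+\mathcal O(R^2)$ times the Riemannian gradient. Integrating along the segment from $m_0$ to $x$ gives

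$$\sigma^2\big(\hat f(x)-\hat f(m_0)\big)=-2\ell^2+\mathcal O(\eta r\ell),\qquad \ell=\|x-m_0\|.$$

By completing the square, the right side is at most $\mathcal O(\eta^2r^2)$ for every $x\in V$, including $x_i^{(s)}$. At $x=x_i^{(t)}$ with $t\ge1$, it is at least $-\mathcal O(\eta^2r^2)$, because $\ell=\mathcal O(\eta r)$ by (4). Subtracting and using $\eta^2\le2\theta$ gives the ascent bound. ∎

**Remark (the printed rate).** For $r<1$, both errors are at most $C\theta r/\sigma^2$. If $\mathcal U$ contains the origin, then $R\le2r$, so both are at most

$$\frac C{\sigma^2}\Big(4+\frac{r^2}{\kappa\sigma^4}\Big)\kappa r^3.$$

For such balls, (B) and (C) therefore hold with a constant depending only on $\kappa$ and $\sigma$. Once $r^2\le\kappa\sigma^4$, the constant $5C/\sigma^2$ suffices. If $\kappa r^2\ge1$, they hold for every ball with constant $C/\sigma^2$. For every ball, the gradient at $x^*$ tends to zero as $r\to0$ with $\sigma$ fixed.

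The density in [1] has no time index, but one may also read it as rebuilt at each step. Under that reading, the position of the ball is unrestricted.

**Corollary 3.** *Put $\hat f_t(x)=\frac1N\sum_jK(x,x_j^{(t)})$. Then $\hat f_t(x_i^{(t)})\to1$, and $x^*$ is an exact stationary point of $\lim_t\hat f_t$. If the iterates lie in a ball of radius $r$, then $\hat f_t(x_i^{(t)})$ is non-decreasing up to an error $C'r^4$. Here $C'$ depends only on $N,p,\kappa,\sigma$ and an upper bound for $R$. With these fixed, the error is $\mathcal O(\kappa r^3)$ for $r<1$.*

*Proof.* By Part 1, $\hat f_t\to K(\cdot,x^*)$ locally uniformly, which gives the first two claims.

Every weight is at least $(1-2r^2/\sigma^2)/N$. Hence each row of weights is within $4r^2/\sigma^2$ of the uniform vector in $\ell^1$. The derivative of $M_w(Y)$ in $w$ is continuous, and so bounded, on the product of the closed simplex and $B_R^N$. At each time $t\ge1$, the points are therefore within distance $Lr^2$ of one another, with $L$ depending only on the listed parameters. Thus $\hat f_t(x_i^{(t)})\ge1-L^2r^4/(2\sigma^2)$, while every earlier value is at most $1$. ∎

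## 6 Counterexamples and Sharpness

These examples are not used in the proofs above. In Examples 1, 2 and 4, the data lie on a diameter and are given in signed arclength. By (G1), the iteration is then Euclidean blurring mean shift. It stays in the interval spanned by the data, and **neither the iterates nor the densities along the diameter depend on $\kappa$**.

**Example 1: (B) fails.** Take $\sigma=1/4$ and data $\pm1/2$. By symmetry $x^*=0$, and

$$\hat f(0)=e^{-2}<\tfrac12<\hat f(\pm\tfrac12).$$

Some step therefore lowers $\hat f$ by a positive amount independent of $\kappa$. Letting $\kappa\to0$ contradicts (B) for any constant independent of $\kappa$.

**Example 2: (C) fails, and the term $r^4/\sigma^4$ is necessary.** Take $\sigma=1$ and data $0,0,r$, with $r$ small. The first step applies the map $g(s)=r\psi(rs-r^2/2)$, where

$$\psi(z)=\frac{e^z}{2+e^z}=\frac13+\frac{2z}9+\frac{z^2}{27}+\mathcal O(|z|^3).$$

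The new diameter is $\mathcal O(r^3)$, so the next weights are $1/3+\mathcal O(r^6)$. All later iterates thus lie within $\mathcal O(r^9)$ of $(2g(0)+g(r))/3$. Substitution gives

$$x^*=\frac r3-\frac{r^3}{27}+\frac{r^5}{108}+\mathcal O(r^7),\qquad g(x^*)=\frac r3-\frac{r^3}{27}-\frac{7r^5}{972}+\mathcal O(r^7).$$

Consequently,

$$\hat f'(x^*)=\hat f(x^*)\big(g(x^*)-x^*\big)=-\frac4{243}r^5+\mathcal O(r^7).$$

For fixed small $r$, this is nonzero and does not change as $\kappa\to0$. Both sentences of (C) fail.

**Example 3: the term $\kappa R^2$ is necessary.** Take $\kappa=1$ and $p=2$, so that $a\oplus b=(a+b)/(1+\bar ab)$ in complex notation. Fix $\sigma$ and a small $R>0$. Constants in this example may depend on both. Put

$$q=\tanh(R/2),\qquad\tau=\tanh(R/4),\qquad\mu=\frac{2\tau^2}{1+\tau^2}<1.$$

Take $x_1=qe^{\mathrm i\alpha}$ and $x_2=qe^{-\mathrm i\alpha}$, and let $\alpha\downarrow0$. Then $r:=d(x_1,x_2)/2=\lambda_qq\alpha+\mathcal O(\alpha^2)$. The weights are $1/2+\mathcal O(\alpha^2)$, and the mean with equal weights is

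$$\tau e^{\mathrm i\alpha}\oplus\tau e^{-\mathrm i\alpha}=\frac{2\tau\cos\alpha}{1+\tau^2e^{-2\mathrm i\alpha}}=q(1+\mathrm i\mu\alpha)+\mathcal O(\alpha^2).$$

Hence $D_1=\mathcal O(\alpha^2)$. The proof of (4) used only $D_0\le r$ and the smallness of $\eta$. It shows that all iterates with $t\ge1$, and $x^*$, equal $q(1+\mathrm i\mu\alpha)+\mathcal O(\alpha^2)$.

The geodesic midpoint of the data is $q+\mathcal O(\alpha^2)$. These iterates are at distance $\mu r+\mathcal O(r^2)$ from it, so the closed ball of radius $r$ about the midpoint contains every iterate. From (3) and $\log_xy=y-x+\mathcal O(\|y-x\|^2)$,

$$\|\nabla_{\mathbb H}\hat f(x^*)\|_{\mathbb H}=\mu\,\frac r{\sigma^2}+\mathcal O(r^2).$$

Since $\mu\sim R^2/8$ as $R\to0$, this matches Theorem 2. The gradient is linear in $r$, so (C) fails for general balls even with $\kappa$ and $\sigma$ fixed. The midpoint is the Fréchet mean, so this example also refutes the cubic comparison in [1, Proposition 1].

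**Example 4: rebuilding the density does not make (B) uniform in $\kappa$.** Take $\sigma=1$ and data $0,b,b+1$. As $b\to\infty$, the first iterates are

$$o(1),\qquad b+\beta+o(1),\qquad b+1-\beta+o(1),$$

where $\beta=1/(1+e^{1/2})\in(1/3,1/2)$. For large $b$,

$$3\hat f_1(x_1^{(1)})\le1+2e^{-(b+1/3)^2/2}<1+e^{-b^2/2}<3\hat f_0(x_1^{(0)}).$$

Rescale the data and $\sigma$ together so that $r<1$. The decrease is unchanged and is independent of $\kappa$.

## 7 Conclusion & Future Works

HypeGBMS converges because Möbius means preserve cones at the origin and strictly reduce the maximal radius unless all points agree. Approximate ascent and stationarity hold with errors governed by $\kappa R^2+r^4/\sigma^4$, and the gradient bound needs both terms.

Since the limit is always a single point, multiple clusters arise only by stopping early, as in Euclidean Gaussian blurring. We have not addressed the statistical consistency results of [1]. Relating the output at a finite stopping time to the modes of the density is a natural next question.

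## Appendix: Proof of Proposition 1

Points of $B_R$ have Euclidean norm at most $R/2\le1/2$. For $a,b\in B_R$, we therefore have $Q\ge9/16$, and

$$a\oplus b-a-b=\frac{(1-\|a\|^2)\|b\|^2a-\big(\|a\|^2+2\langle a,b\rangle+\|a\|^2\|b\|^2\big)b}{Q}.$$

Each term of the numerator has degree at least three and involves both $a$ and $b$. Hence

$$\partial_a(a\oplus b)=I+\mathcal O(R\|b\|),\qquad\partial_b(a\oplus b)=I+\mathcal O(R\|a\|).\tag{7}$$

The radial map $y\mapsto w_j\otimes y$ has profile $h(u)=\tanh(w_j\operatorname{artanh}u)$, and

$$h'(u)=w_j\frac{1-h(u)^2}{1-u^2}=w_j\big(1+\mathcal O(R^2)\big).$$

Its derivative is symmetric, with eigenvalues $h'(u)$ and $h(u)/u$. The latter is an average of $h'$, so the derivative is $w_j(I+\mathcal O(R^2))$.

Now differentiate $M_w(Y)$ in $y_j$. All partial sums lie in $B_R$, by (G1) and (G2). By (7), each addition involving the $j$th term contributes a factor $I+\mathcal O(R\|v\|)$, where $v$ is the other operand. These operands involve disjoint sets of indices, so

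$$\sum_v\|v\|\le\sum_v\rho(v)\le\sum_kw_k\rho(y_k)\le R.$$

Using $\|\prod(I+E_k)-I\|\le\exp(\sum\|E_k\|)-1$, we obtain

$$\partial_{y_j}M_w(Y)=w_j\big(I+\mathcal O(R^2)\big)\quad\text{on }B_R^N.$$

By (G1), $M_w(y_1,\dots,y_1)=y_1$. Integrating along the segment from $(y_1,\dots,y_1)$ to $Y$ proves the first estimate.

For the second, $z=(-x)\oplus y$ vanishes at $y=x$, so (7) gives $z=y-x+\mathcal O(R^2\|y-x\|)$. Also $\|z\|\le\tanh R$ by (G2), so the scalar factor in (2) is $1+\mathcal O(R^2)$. ∎
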